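# Identification-Robust Subset Tests when Moment Conditions Hold Only on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests on a subset of the parameters in nonlinear moment conditions that hold only on average across observations. Standard covariance estimators then deliver only an upper bound on the true covariance matrix. We construct a spectral Anderson-Rubin test that is uniformly valid without identification of any parameter, given a central limit theorem and consistent covariance estimation for the centered series. In the Gaussian linear model with fixed instruments we bound the average power of every valid test. With one parameter and unrestricted heterogeneity, the bound against classical alternatives is the power of the Anderson-Rubin test with its noncentrality multiplied by an $F$ measure of instrument strength. In the same model we then let the number of instruments grow, after the sample size, and test one coefficient. Against classical alternatives the new test is consistent whenever any valid test is. It comes arbitrarily close to the bound if the noncentrality diverges and the nuisance parameters are identified. Any fixed positive share of heterogeneity drives the size of the score and conditional likelihood ratio tests to one. We also obtain the sharp identified set under many weak instruments.

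*JEL classification codes:* C12, C22, C26, C36.

## 1 Introduction

We study identification-robust inference when moment conditions are required to hold only on average over the sample. This is the null hypothesis of Inoue, Jordà and Kuersteiner (2025), IJK25, who set out to free the subset Anderson-Rubin (AR) test from stationarity and homogeneity. It describes local projections with time-varying coefficients, stratified samples, and regressions on fixed instruments with omitted balanced effects.

IJK25 assume that the covariance matrix of the moments and their derivatives is estimated consistently. When individual means differ, the usual estimators add the dispersion of those means to the true covariance. This is harmless for the AR statistic at the true parameter. It matters for procedures that improve on the AR test by orthogonalizing the Jacobian against the moments, as the continuous updating estimator (CUE) does, because the orthogonalization then uses the wrong coefficient. We ask how much of that improvement any valid test can keep.

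Let $d$ be the number of moments and let $\rho\in(0,1]$ bound the share of the estimated covariance that is due to heterogeneous means. The value $\rho=1$ imposes no restriction. Theorem 3.1 gives a subset test that is uniformly valid for nonlinear moments under heteroskedasticity, dependence and heterogeneity, whatever the strength of identification.

The remaining results concern one coefficient in the Gaussian linear model with fixed instruments. Power is averaged over Gaussian first-stage coefficients.

1. For every $d$, Theorem 3.2 bounds the power of all valid tests. Consider an alternative of the classical homogeneous model without nuisance parameters, with AR noncentrality $\delta$ and instrument strength $F\geq1$. No valid test does better than the AR test does at noncentrality $\delta\{1+(F-1)/\rho\}$.
2. As $d\to\infty$, Theorem 3.3 gives the exact condition under which such alternatives can be detected consistently, with no identification condition on the nuisance parameters. The new test meets it. The bound is sharp if $\delta\to\infty$ and the nuisance parameters are identified. If $F/\sqrt d\to\infty$ in all directions, the same test comes arbitrarily close to the power of the efficient $t$ test.
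3. For fixed $F>1$ the detectable distance from the null is therefore of order $d^{-1/4}$, against $d^{-1/2}$ under homogeneity. The score and conditional likelihood ratio (CLR) tests have size tending to one (Proposition 3.1).
4. When the data are in fact heterogeneous, many weak instruments identify only a set. Theorem 3.4 gives this set in closed form and shows that the test recovers it.

The literature on robust tests builds on Anderson and Rubin (1949), Stock and Wright (2000), Kleibergen (2002, 2005) and Moreira (2003). Subset tests with weakly identified nuisance parameters are studied by Chaudhuri and Zivot (2011), Guggenberger, Kleibergen, Mavroeidis and Chen (2012), Andrews (2017) and Guggenberger, Kleibergen and Mavroeidis (2024). Power bounds are due to Andrews, Moreira and Stock (2006), Andrews and Stock (2007), Mikusheva and Sun (2022) and Moreira, Ridder and Sharifvaghefi (2026). These papers work with variances that are known or consistently estimable. Our division of the significance level among several checks is in the spirit of Berger and Boos (1994), Chaudhuri and Zivot (2011) and Andrews (2017).

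That heterogeneous means make variance estimators conservative goes back to Neyman (1923). See Abadie, Imbens and Zheng (2014), Abadie, Athey, Imbens and Wooldridge (2020) and, for time series GMM, Glinnan (2026). Picchetti (2026) gives a design-based AR test in a just-identified model. Yap (2025) studies optimal tests with many weak instruments and heterogeneous treatment effects. There the conditional means are linear in the instruments and the variance can be estimated, so the difficulty is a different one. Our identified set is related to the errors-in-variables bounds of Frisch (1934) and Klepper and Leamer (1984). To our knowledge, no earlier work determines the attainable power of identification-robust tests when only bounds on the covariance are available.

We do not use Theorem 3.1 of IJK25, because its chi-square bound can fail even with iid data. Section 2 gives an example and defines the test. Section 3 states the results and Section 4 discusses examples. Proofs are in the Appendix.

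## 2 Test Statistics

Let $\theta=(\beta',\gamma')'\in\Theta$ have dimension $q=d_\beta+d_\gamma\leq d$. Let $g_t(\theta)\in\mathbb R^d$, $t=1,\dots,n$, be moment functions of an array of observations, and put $G_t=\partial g_t/\partial\theta'$. The null hypothesis $H_0:\beta=\beta_0$ states that, for some $\theta_{n,0}=(\beta_0',\gamma_{n,0}')'\in\Theta$,

$$n^{-1}\sum_{t=1}^nE[g_t(\theta_{n,0})]=0. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $P_A$ for the projection onto the columns of $A$, and $\preceq$ for the positive semidefinite order. The $1-a$ quantiles of $\chi^2_m$ and $\mathcal N(0,1)$ are $c_m(a)$ and $z_a$, with $c_m(0)=\infty$.

Let $f_t=\operatorname{vec}[g_t,G_t]$. For a nonrandom positive semidefinite $n\times n$ matrix $K_n$ that annihilates constants, define

$$\hat\Sigma(\theta)=n^{-1}\sum_{t,s}K_{n,ts}f_t(\theta)f_s(\theta)'.$$

This covers the sample covariance matrix and centered cluster and HAC estimators with nonrandom bandwidths. Partition $\hat\Sigma$ into $d\times d$ blocks $\hat\Sigma_{ij}$, $0\leq i,j\leq q$. Let $\hat g$ and $\hat G$ be sample means, and let $\hat R$ be the inverse of the lower Cholesky factor of $\hat\Sigma_{00}$. For $1\leq i,j\leq q$ set

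$$\hat D_j=\hat G_j-\hat\Sigma_{j0}\hat\Sigma_{00}^{-1}\hat g,\qquad \hat\Psi_{ij}=\hat R(\hat\Sigma_{ij}-\hat\Sigma_{i0}\hat\Sigma_{00}^{-1}\hat\Sigma_{0j})\hat R',\qquad \hat C_{ij}=d^{-1}\operatorname{tr}\hat\Psi_{ij}.$$

The matrix $\hat D$ is the orthogonalized Jacobian in the first order conditions of the CUE (Donald and Newey, 2000; Kleibergen, 2005). Let $\hat r\geq1$ be the smallest number with $\hat\Psi\preceq\hat r\hat C\otimes I_d$, and let $\hat L$ be the lower Cholesky factor of $(\hat r\hat C)^{-1}$. Define

$$S=\sqrt n\,\hat R\hat g,\qquad T=\sqrt n\,\hat R\hat D\hat L. \tag{2}$$

The subset AR statistic is $\inf_\gamma S'S$, and IJK25 compare it with $c_{d-d_\gamma}(\alpha)$. This can over-reject. Take $g_t=u_t+\gamma v_t-(\gamma^2,\beta)'$ with $u_t,v_t$ iid $\mathcal N(0,I_2)$, and let $\theta_{n,0}=0$ be interior to a compact $\Theta$. The minimizing $\gamma$ is $O_p(n^{-1/4})$, and the statistic converges to $\xi_2^2+\min(\xi_1,0)^2$ with $\xi\sim\mathcal N(0,I_2)$. The nominal 5% test has limiting rejection probability 0.098. This is the mixture found by Dovonon and Renault (2013). The step that fails in IJK25 is Lemma 3.1(iii), which approximates a projection of rank $d_\gamma$ by a matrix of lower rank when the limiting Jacobian is rank deficient.

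We now define our test. Fix $\alpha\in(0,1/2)$, $\rho\in(0,1]$ and a small $\epsilon\in(0,\alpha/3)$. Put $\alpha'=\alpha-3\epsilon$ and $\eta^2=1+d^{-1/4}$. Let $\bar c(a)$ be the $1-a$ quantile of $\|[Z_0,Z_1/\eta]\|^2$, where $Z_0\in\mathbb R^d$ and $Z_1\in\mathbb R^{d\times q}$ have iid standard normal entries. For a $d\times q$ matrix $\Pi$ with last $d_\gamma$ columns $\Pi_\gamma$, define

$$\omega(\Pi)=\alpha'\frac{\lambda_{\min}(\Pi'\Pi)}{\lambda_{\min}(\Pi'\Pi)+d^{3/2}},\qquad \underline c=\Big((1-\rho)d/\hat r-(q+1)\sqrt{2d/\epsilon}\Big)_+.$$

**Definition 2.1.** The value $\theta$ is *accepted* if $\hat\Sigma(\theta)$ is singular, or if there is a $\Pi$ such that, with $V=T-\Pi$,

$$\|[S,V/\eta]\|^2\leq\bar c\big(\alpha-2\epsilon-\omega(\Pi)\big), \tag{3a}$$

$$\lambda_{\min}\big([S,V]'[S,V]\big)\geq\underline c, \tag{3b}$$

$$S'P_\Pi S\leq c_q(\epsilon), \tag{3c}$$

$$S'(P_\Pi-P_{\Pi_\gamma})S\leq c_{d_\beta}\big(\omega(\Pi)\big). \tag{3d}$$

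The *spectral AR (SAR) test* rejects $H_0$ if no $\theta\in\Theta$ with $\beta=\beta_0$ is accepted.

The matrix $\Pi$ is a candidate for the population Jacobian. Conditions (3a) and (3b) require the implied residual matrix to have the singular values of noise. Condition (3b) is void if $\rho=1$. Conditions (3c) and (3d) are the score test and Neyman's $C(\alpha)$ test that one would use if $\Pi$ were known. The function $\omega$ moves the significance level from (3a) to (3d) as identification becomes strong.

## 3 Theoretical Results

The assumptions refer to a sequence of data distributions with $d$ and $q$ fixed. Write $f_t(\theta_{n,0})=\mu_{n,t}+e_{n,t}$ with $\mu_{n,t}=E[f_t(\theta_{n,0})]$, and set

$$\Sigma_n=\operatorname{Var}\Big(n^{-1/2}\sum_te_{n,t}\Big),\qquad \bar\Sigma_n=\Sigma_n+n^{-1}\sum_{t,s}K_{n,ts}\,\mu_{n,t}\mu_{n,s}'.$$

**Assumption 1.** Condition (1) holds and $g_t$ is differentiable in $\theta$.

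**Assumption 2.** For some $C_0<\infty$ and all nonrandom vectors $x_t$, $\operatorname{Var}(\sum_tx_t'e_{n,t})\leq C_0\sum_t\|x_t\|^2$. Along every subsequence with $\Sigma_n\to\Sigma$, $n^{-1/2}\sum_te_{n,t}\to_d\mathcal N(0,\Sigma)$.

**Assumption 3.** (i) $\|K_n\|=o(n)$ and $n^{-1}\sum_{t,s}K_{n,ts}e_{n,t}e_{n,s}'-\Sigma_n\to_p0$. (ii) $\liminf_n\lambda_{\min}(\bar\Sigma_n)>0$. (iii) $\Sigma_n\succeq(1-\rho-o(1))\bar\Sigma_n$.

Assumptions 2 and 3(i) involve only the centered series, for which standard limit theorems are available. Assumption 3(iii) is void if $\rho=1$. The means may then jump, drift or oscillate in any way. The expected Jacobian is unrestricted.

**Theorem 3.1.** *Let $\mathscr X_n$ be classes of distributions such that every sequence $P_n\in\mathscr X_n$ satisfies Assumptions 1–3. Then*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathscr X_n}P(\text{SAR rejects})\leq\alpha.$$

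We study power in the Gaussian linear instrumental variables model, enlarged by heterogeneous means. Let $\beta$ be scalar, $\Theta=\mathbb R^q$ and $g_t=z_t(y_t-x_t\beta-w_t'\gamma)$, and let $\hat\Sigma$ be the sample covariance matrix. The $n\times d$ instrument matrix $Z$ is nonrandom, has rows bounded uniformly in $n$, and satisfies $Z'Z=nI_d$.

For a fixed positive definite $\Omega$, the pooled reduced form covariance, let $X$ have rows $(y_t,x_t,w_t')\Omega^{-1/2}$ and put $b(\theta)=\Omega^{1/2}(1,-\theta')'$. The model is

$$X=n^{-1/2}ZM+H+U,\qquad Mb(\theta)=0,\qquad Z'H=0. \tag{4}$$

Here $M$ and $H$ are nonrandom, and the rows of $U$ are iid $\mathcal N(0,\Sigma_u)$ with $(1-\rho)I\preceq\Sigma_u\preceq I$. Condition (1) holds at $\theta$. The classical model has $H=0$ and $\Sigma_u=I$. Let $\mathcal B$ be the hyperplane in $\mathbb R^{q+1}$ spanned by the vectors $b(\beta_0,\gamma)$.

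A sequence of tests $\phi_n$ is called *valid* if $\limsup_nE\phi_n\leq\alpha$ along every sequence of null distributions of the form (4) that satisfies Assumptions 1–3. The tests may be arbitrary functions of the data and may use $\Omega$.

Power is averaged with Gaussian weights on the first stage, as in the random effects model of Chamberlain and Imbens (2004). The rows of $M$ are iid $\mathcal N(0,W)$ with $Wb(\theta)=0$. Independently, $H=(I-P_Z)\tilde H$, where $\tilde H$ has iid $\mathcal N(0,I-\Sigma_u)$ rows. Then

$$Y=n^{-1/2}Z'X\quad\text{has iid }\mathcal N(0,Q)\text{ rows},\qquad Q=W+\Sigma_u. \tag{5}$$

The residual $(I-P_Z)X=(I-P_Z)(\tilde H+U)$ is independent of $Y$, and its law does not depend on $(W,\Sigma_u)$. The averaged law of the whole sample therefore depends only on $Q$. We denote it by $\mathbb P_Q$ and its expectation by $\mathbb E_Q$.

A *classical alternative* has $\Sigma_u=I$, so that $Q=I+\Lambda/d$ with $\Lambda=dW$. Denote the eigenvalues of $\Lambda$ by $0=\lambda_0\leq\lambda_1\leq\dots\leq\lambda_q$, and define

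$$\delta=\min_{b\in\mathcal B,\|b\|=1}b'\Lambda b,\qquad \delta^*=\min_{b\in\mathcal B,\|b\|=1}b'\Big(\Lambda+\frac{\Lambda^2}{\rho d}\Big)b.$$

The number $\delta$ is the usual AR noncentrality.

**Theorem 3.2.** *In model (4), suppose $N=Q-(1-\rho)I$ is positive definite and put*

$$\kappa=1-\rho+\min_{b\in\mathcal B,\,b\neq0}\frac{b'N^2b}{b'Nb}.$$

*For every $d$ and every valid sequence of tests,*

$$\limsup_{n\to\infty}\mathbb E_Q\phi_n\leq P\big(\max(\kappa,1)\,\chi^2_d>c_d(\alpha)\big).$$

*At a classical alternative the right side is at most $P\big((1+\delta^*/d)\chi^2_d>c_d(\alpha)\big)$.*

Suppose there is no nuisance parameter. The AR test then has limiting average power $P((1+\delta/d)\chi^2_d>c_d(\alpha))$, and

$$\delta^*=\delta\{1+(F-1)/\rho\},\qquad F=1+\lambda_1/d.$$

Here $F$ is the mean of the limit of $T'T/d$ at the true parameter. With unrestricted heterogeneity, no valid test can gain more than a factor $F$ in noncentrality over the AR test.

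The next theorem is the converse. Let $p_d=\liminf_n\mathbb P_Q(\text{SAR rejects})$. Let $\lambda_\gamma$ be the second smallest eigenvalue of the quadratic form $\Lambda$ restricted to $\mathcal B$, with $\lambda_\gamma=\infty$ if $d_\gamma=0$. It measures the identification of $\gamma$. From now on $q,\rho,\alpha$ and $\epsilon$ are fixed, and $d\to\infty$ after $n\to\infty$.

**Theorem 3.3.** *In model (4), consider any sequence of classical alternatives with $d\to\infty$.*

*(i) If $\min(\delta,\delta^*/\sqrt d)\to\infty$, then $p_d\to1$. Otherwise no valid tests have average power tending to one.*

*(ii) If $\delta^*/\sqrt{2d}\to\tau<\infty$, the limiting average power of any valid tests is at most $\Phi(\tau-z_\alpha)$. If also $\delta\to\infty$ and $\lambda_\gamma/\sqrt d\to\infty$, then $\liminf p_d\geq\Phi(\tau-z_{\alpha'})$.*

*(iii) If $\lambda_1/d^{3/2}\to\infty$ and $\delta\to\delta_0<\infty$, then $\liminf p_d\geq P\big(\chi^2_1(\delta_0)>c_1(\alpha')\big)$.*

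Since $\alpha'$ can be arbitrarily close to $\alpha$, part (ii) identifies the power envelope. The right side of (iii) is the local power of the efficient two-sided $t$ test of level $\alpha'$ in the classical model. Part (i) needs no identification condition. In the cases outside (ii) and (iii), we determine the detection rate but not the exact envelope.

For $q=1$, part (i) says that detection is possible exactly when $\delta/(1+\sqrt d/F)\to\infty$. If $F>1$ is fixed and $\delta\to\infty$ with $\delta=o(\sqrt d)$, every valid test has limiting power at most $\alpha$. The score test has power tending to one at these alternatives. The next result shows what happens to its size.

**Proposition 3.1.** *In model (4) with $q=1$ and any fixed $\rho>0$, the asymptotic sizes of the score and CLR tests computed from $(S,T)$ tend to one as $d\to\infty$.*

The last theorem allows the data to be heterogeneous under the alternative as well.

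**Theorem 3.4.** *In model (4), fix $Q$ with $N$ positive definite and let $d\to\infty$. If $\kappa>1$, then $p_d\to1$. If $\kappa\leq1$, no valid test has limiting average power above $\alpha$, for any $d$.*

The corresponding identified set is

$$\{\theta:\ b(\theta)'\{Q-(1-\rho)I\}(Q-I)\,b(\theta)\leq0\}.$$

For each $\theta$ in this set, the proof of Theorem 3.2 represents $\mathbb P_Q$ as a mixture of distributions with true parameter $\theta$. The set has an interior whenever $\lambda_{\min}(Q)<1$. This happens whenever heterogeneity accounts for a positive share of the variance of the structural residual. The consistency of the CUE under many weak moments (Newey and Windmeijer, 2009) thus does not extend to average moment conditions, and no other estimator restores it.

We now describe the two ideas behind the proofs. For the bound, we change the variance of one linear combination of the columns of $Y$ by a factor of at most $\kappa$. The resulting law is an exact mixture of heterogeneous null distributions. In these null distributions the correlation between $S$ and $T$, which the score test reads as evidence against $H_0$, comes from the noise.

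For the converse, such correlation has a cost. Since the true covariance is bounded by the estimated one, the noise in $T$ can be correlated with $S$ only if $S$ has less than its nominal variance. The AR statistic therefore limits the bias of the score. The following deterministic lemma makes this precise.

**Lemma 3.1.** *Suppose (3a)–(3c) hold. Write $s=S'S$, $k=c_q(\epsilon)^{1/2}$, and let $c$ be the right side of (3a). Then $\underline c\leq s\leq c$, $\|V\|\leq\eta\sqrt c$,*

$$\|V'S\|^2\leq\Delta^2:=\frac{\eta^2c-\underline c}{c-\underline c}\,(c-s)(s-\underline c), \tag{6}$$

*and for all $x\in\mathbb R^q$,*

$$|x'T'S|\leq k\|Tx\|+(\Delta+k\eta\sqrt c)\|x\|. \tag{7}$$

At classical alternatives $c-s=O_p(\sqrt d)$. The bias allowance $\Delta$ is then of order $d^{3/4}$, whereas the Cauchy-Schwarz inequality alone gives order $d$.

## 4 Examples

### 4.1 Linear Instrumental Variables

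Let $z_t$ consist of scaled indicators of $d$ equally large groups. Suppose every group contains the same mix of strata, and the strata are not recorded. Centered stratum effects then form a matrix $H$ with $Z'H=0$. The moment conditions hold on average but not observation by observation. The number $\rho$ bounds the share of the variance of any combination of reduced form residuals that the strata explain.

The power bound treats the pattern of heterogeneity as unknown and allows it to be balanced on the instruments. It need not apply if the researcher observes the strata or can rule out such balance.

### 4.2 Local Projections

Suppose $y_{t+h}=x_t\beta_t+w_t'\gamma_t+u_{t+h}$ with $E[z_tu_{t+h}]=0$, and let $g_t=z_t(y_{t+h}-x_t\beta-w_t'\gamma)$. This is an instrumented local projection (Jordà, 2005) with changing coefficients. Then

$$E[g_t(\theta)]=E[z_tx_t](\beta_t-\beta)+E[z_tw_t'](\gamma_t-\gamma).$$

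In general these means do not vanish individually at a solution of (1). In overidentified models, the existence of a solution is part of the null hypothesis.

For a centered HAC estimator with a standard positive semidefinite kernel and bandwidth $a_n$, we have $\|K_n\|=O(a_n)$. Conditions for the central limit theorem and for Assumption 3(i) are given by de Jong (1997) and de Jong and Davidson (2000). Slowly drifting means make $\bar\Sigma_n$ grow with $a_n$, which Theorem 3.1 allows. Removing local means before estimating the covariance only changes $K_n$, so it is also covered when Assumption 3 holds.

### 4.3 Implementation

The quantiles $\bar c$ depend only on $d$ and $q$ and can be simulated once. There is also a version of the test with no search over $\Pi$. Set $c=\bar c(\alpha-2\epsilon)$ and accept $\theta$ if $\underline c\leq s\leq c$ and (7) holds. If $T$ has full rank, (7) is equivalent to

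$$\min_{\|v\|\leq\Delta+k\eta\sqrt c}(T'S-v)'(T'T)^{-1}(T'S-v)\leq c_q(\epsilon).$$

The left side is Kleibergen's statistic minimized over the admissible biases of the score. This version accepts whenever the SAR test with $\omega\equiv0$ does, so the proof of Theorem 3.1 covers it. Theorems 3.3(i), 3.3(ii) and 3.4 also hold for it, because their proofs rest on (7) and the bounds on $s$.

## 5 Conclusions

When moment conditions hold only on average, uniformly valid subset inference remains possible in nonlinear models with dependent data and unidentified nuisance parameters. In the Gaussian linear model with many fixed instruments, the power that can be gained over the AR test is governed by the quadratic form $\Lambda+\Lambda^2/(\rho d)$. For one parameter and fixed $\rho$, the gain vanishes as $F\to1$, and classical efficiency returns when $F/\sqrt d\to\infty$. One test achieves the optimal detection rate throughout. The exact envelope remains open when $F$ is of order $\sqrt d$ and when nuisance parameters are weakly identified.

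## Appendix A. Proofs

### A.1 Preliminaries

We use the following inequality of Anderson (1955). If $\Sigma_*\preceq I$ and $A$ is convex and symmetric about zero, then $P(\mathcal N(0,\Sigma_*)\in A)\geq P(\mathcal N(0,I)\in A)$.

By uniqueness of Cholesky factors, $(S,T,\hat r)$ is unchanged under each of the transformations

$$[g_t,G_t]\mapsto R_0[g_t,G_t],\qquad G_t\mapsto G_tL_0,\qquad G_{t,j}\mapsto G_{t,j}-A_jg_t. \tag{8}$$

Here $R_0$ and $L_0$ are lower triangular with positive diagonal, and the $A_j$ are arbitrary $d\times d$ matrices.

**Lemma A.1.** *For fixed $q$ and $a\in(0,1)$, $\bar c(a)=d+z_a\sqrt{2d}+o(\sqrt d)$.*

*Proof.* In the Gram matrix of $[Z_0,Z_1/\eta]$, the first diagonal entry is $\|Z_0\|^2=d+O_p(\sqrt d)$. The off-diagonal block is $O_p(\sqrt d)$, and the remaining block has norm $d-d^{3/4}(1+o_p(1))$. By the Schur complement formula, the largest eigenvalue is $\|Z_0\|^2+O_p(d/d^{3/4})$. The central limit theorem gives the claim. ∎

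**Lemma A.2.** *Under Assumptions 2 and 3, $\bar\Sigma_n^{-1/2}\hat\Sigma(\theta_{n,0})\bar\Sigma_n^{-1/2}\to_pI$.*

*Proof.* Stack $\mu_{n,t}'$ and $e_{n,t}'$ into matrices $\mu$ and $e$. Then

$$\hat\Sigma-\bar\Sigma_n=(n^{-1}e'K_ne-\Sigma_n)+n^{-1}\mu'K_ne+n^{-1}e'K_n\mu.$$

The first term is $o_p(1)$, and $\bar\Sigma_n^{-1/2}$ is bounded. Let $x$ and $y$ be columns of $\bar\Sigma_n^{-1/2}$. The variable $n^{-1}x'\mu'K_ney$ has mean zero and variance at most

$$C_0n^{-2}\|K_n\mu x\|^2\|y\|^2\leq C_0n^{-1}\|K_n\|\,(x'\bar\Sigma_nx)\,\|y\|^2\to0,$$

since $x'\bar\Sigma_nx=1$. ∎

### A.2 Proof of Lemma 3.1

The number $c$ exceeds the median of $\chi^2_d$, while $\underline c$ does not, by Chebyshev's inequality. Hence $c>\underline c$. Conditions (3a) and (3b) say that

$$\underline cI\preceq[S,V]'[S,V]\preceq\operatorname{diag}(c,\eta^2cI_q).$$

This gives the bounds on $s$ and $\|V\|$. For a unit vector $x$ put $t=\|Vx\|^2$. The associated $2\times2$ determinants give

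$$(x'V'S)^2\leq(c-s)(\eta^2c-t),\qquad (x'V'S)^2\leq(s-\underline c)(t-\underline c).$$

Multiply the first inequality by $s-\underline c$ and the second by $c-s$, and add. This proves (6). By (3c), $|x'\Pi'S|\leq k\|\Pi x\|\leq k\|Tx\|+k\eta\sqrt c$. Since $T=\Pi+V$, (7) follows. ∎

### A.3 Proof of Theorem 3.1

It suffices to show that every subsequence of a sequence $P_n\in\mathscr X_n$ has a further subsequence along which $\theta_{n,0}$ fails to be accepted with limiting probability at most $\alpha$.

Carry out the construction leading to (2) with $\bar\Sigma_n$ in place of $\hat\Sigma$. This gives a nonrandom transformation $A_n$ of $f_t$, composed of the maps in (8), such that

$$A_n\bar\Sigma_nA_n'=\operatorname{diag}(I_d,\Psi_n),\qquad\|\Psi_n\|=1,\qquad[d^{-1}\operatorname{tr}\Psi_{n,ij}]=r_n^{-1}I_q.$$

Since $1\leq\operatorname{tr}\Psi_n\leq dq$, we have $1\leq r_n\leq dq$. By Assumption 3(ii), $A_n$ is bounded. Replace $f_t$ by $A_nf_t$, which leaves the statistics unchanged. Lemma A.2 then gives $\hat\Sigma-\operatorname{diag}(I_d,\Psi_n)\to_p0$. Consequently $\hat R\to_pI$, $\hat L\to_pI$, $\hat r-r_n\to_p0$ and $\hat\Sigma_{j0}\to_p0$ for $j\geq1$.

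Let $\Pi_n=n^{-1/2}\sum_tE[G_t]$ and use the candidate $\Pi=\hat R\Pi_n\hat L$. By (1) and Assumption 2, along a further subsequence $\Psi_n\to\Psi$, $r_n\to r$ and

$$[S,V]\to_d\Xi,\qquad\operatorname{vec}\Xi\sim\mathcal N(0,\Sigma_*),\qquad(1-\rho)\operatorname{diag}(I_d,\Psi)\preceq\Sigma_*\preceq I.$$

Because $\hat L$ is lower triangular, the column spaces of $\Pi$ and $\Pi_\gamma$ are the images under $\hat R$ of those of $\Pi_n$ and $\Pi_{n,\gamma}$. The corresponding projections therefore differ by $o_p(1)$, whatever the singular values of $\Pi_n$. Also $\lambda_{\min}(\Pi'\Pi)=(1+o_p(1))\lambda_{\min}(\Pi_n'\Pi_n)$.

Along a further subsequence, $P_\Pi$ and $P_\Pi-P_{\Pi_\gamma}$ thus converge in probability to nonrandom projections of ranks at most $q$ and $d_\beta$. Moreover $\omega(\Pi)\to_p\omega_0\in[0,\alpha']$.

The limits of the left sides of (3a), (3c) and (3d) are squared seminorms of $\Xi$. By Anderson's inequality and the portmanteau theorem, these conditions fail with limiting probabilities at most $\alpha-2\epsilon-\omega_0$, $\epsilon$ and $\omega_0$. If $\omega_0=0$, the last claim holds because the critical value diverges.

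For (3b), the lower bound on $\Sigma_*$ gives $E[\Xi'\Xi]\succeq(1-\rho)(d/r)I$. For symmetric $A$, the quadratic form of $A$ in $\operatorname{vec}\Xi$ has variance $2\operatorname{tr}[(A\Sigma_*)^2]\leq2\operatorname{tr}A^2$. Each entry of $\Xi'\Xi$ therefore has variance at most $2d$. By Markov's inequality,

$$P\big(\|\Xi'\Xi-E[\Xi'\Xi]\|\geq(q+1)\sqrt{2d/\epsilon}\big)\leq\epsilon.$$

Hence (3b) fails with limiting probability at most $\epsilon$. The four bounds sum to $\alpha$. ∎

### A.4 Proofs of Theorem 3.2 and Proposition 3.1

**Lemma A.3.** *Let $Q_0=W_0+\Sigma_0$, where $W_0\succeq0$, $W_0b(\beta_0,\gamma)=0$ for some $\gamma$, and $(1-\rho)I\preceq\Sigma_0\preceq I$. For any tests $\phi_n$ there is a sequence of null distributions $P_n$ of the form (4), satisfying Assumptions 1–3, with $\mathbb E_{Q_0}\phi_n\leq E_{P_n}\phi_n+o(1)$.*

*Proof.* The law $\mathbb P_{Q_0}$ is a mixture over $(M,H)$ of null distributions with $\Sigma_u=\Sigma_0$. Let $m_t'$ be the rows of $n^{-1/2}ZM+H$, and let $\tilde h_t'$ be those of $\tilde H$. Under the weights, $m_t=\tilde h_t+O_p(n^{-1/2})$ uniformly in $t$. The sample covariance matrix of $m_t\otimes z_t$ therefore converges in probability to $(I-\Sigma_0)\otimes I_d$.

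Choose sets $\mathcal H_n$ of pairs $(M,H)$, with weight tending to one, on which this convergence is uniform. Let $P_n$ correspond to a pair in $\mathcal H_n$ whose rejection probability is within $1/n$ of the supremum over $\mathcal H_n$. This gives the inequality.

Under $P_n$ the $e_{n,t}$ are independent Gaussian vectors with bounded variances. With the nonsingular matrix $J=[b,\partial b/\partial\theta']$ we have $\Sigma_n=J'\Sigma_0J\otimes I_d$ and $\bar\Sigma_n\to J'J\otimes I_d$. Assumptions 1–3 follow. ∎

*Proof of Theorem 3.2.* Fix $b=b(\beta_0,\gamma)$ and put

$$v=\frac{Nb}{\sqrt{b'Nb}},\qquad\nu=\|v\|^2=\frac{b'N^2b}{b'Nb},\qquad t=\min(1,\rho/\nu).$$

Define $W_0=N-vv'$ and $\Sigma_0=(1-\rho)I+tvv'$. Then $W_0\succeq0$ by the Cauchy-Schwarz inequality, $W_0b=0$, and $(1-\rho)I\preceq\Sigma_0\preceq I$. Lemma A.3 gives $\limsup_n\mathbb E_{Q_0}\phi_n\leq\alpha$ for

$$Q_0=W_0+\Sigma_0=Q-(1-t)vv'.$$

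If $\nu\leq\rho$, then $Q_0=Q$ and the limiting power is at most $\alpha$.

Suppose $\nu>\rho$. All eigenvalues of $Q^{-1/2}Q_0Q^{-1/2}$ equal one, except $\sigma=1-(1-t)v'Q^{-1}v$. Let $x_j$ be the eigenvalues of $N$, and let $b_j$ be the coordinates of $b$ in its eigenbasis. The weights $\pi_j=x_jb_j^2/b'Nb$ sum to one, and $\sum_j\pi_jx_j=\nu$. By Jensen's inequality,

$$v'Q^{-1}v=\sum_j\pi_j\frac{x_j}{1-\rho+x_j}\leq\frac{\nu}{1-\rho+\nu}.$$

Since $(1-t)\nu=\nu-\rho$, we obtain $\sigma\geq1/(1-\rho+\nu)$.

By (5), the likelihood ratio of $\mathbb P_Q$ to $\mathbb P_{Q_0}$ is an increasing function of a statistic distributed as $\chi^2_d$ under $\mathbb P_Q$ and as $\sigma\chi^2_d$ under $\mathbb P_{Q_0}$. This holds for every $n$. The Neyman-Pearson lemma yields

$$\limsup_n\mathbb E_Q\phi_n\leq P\big(\chi^2_d>\sigma c_d(\alpha)\big)\leq P\big((1-\rho+\nu)\chi^2_d>c_d(\alpha)\big).$$

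Multiples of the vectors $b(\beta_0,\gamma)$ are dense in $\mathcal B$, so taking the infimum over $\gamma$ proves the first claim.

At a classical alternative, $N=\rho I+\Lambda/d$. For a unit vector $b$,

$$\nu-\rho=\frac{b'(\rho\Lambda/d+\Lambda^2/d^2)b}{b'Nb}\leq\frac1d\,b'\Big(\Lambda+\frac{\Lambda^2}{\rho d}\Big)b.$$

Hence $\kappa\leq1+\delta^*/d$. ∎

*Proof of Proposition 3.1.* Use orthonormal coordinates in which $\mathcal B$ is the first axis. Let $\iota=(1,1)'$, $\Sigma_0=I-(\rho/2)\iota\iota'$ and $W_0=\operatorname{diag}(0,2)$. By Lemma A.3 it suffices to show that the rejection probabilities under $\mathbb P_{Q_0}$ tend to one.

As $n\to\infty$, $[S,T]$ converges in distribution to $Y$ up to signs of columns (see the proof of Lemma A.4). As $d\to\infty$, $Y'Y/d\to_pQ_0$, whose off-diagonal entry is $-\rho/2$. The score statistic $(S'T)^2/T'T$ and the likelihood ratio statistic $S'S-\lambda_{\min}(Y'Y)$ therefore grow at rate $d$. The score critical value is constant.

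Given $T'T=t$, the CLR critical value is a quantile of the nonnegative root of $x^2+(t-A_1-A_2)x=A_1t$, where $A_1\sim\chi^2_1$ and $A_2\sim\chi^2_{d-1}$ are independent (Moreira, 2003). If $t>A_1+A_2$, this root is at most $A_1t/(t-A_1-A_2)$. For large $d$ the critical value is therefore bounded uniformly over $t\geq2d$. Since $T'T/d\to_p3-\rho/2>2$, the claim follows. ∎

### A.5 Proofs of Theorems 3.3 and 3.4

Call an orthogonal matrix $[b,B]$ a *frame* if $b$ and the last $d_\gamma$ columns of $B$ span $\mathcal B$. Call $(b,B,\Pi)$ an *accepted triple* if (3a)–(3d) hold with $S=Yb$, $T=YB$ and $\hat r=1$.

**Lemma A.4.** *$1-p_d$ is at most the probability, under (5), that an accepted triple exists.*

*Proof.* Let $X_t'$ be the rows of $X$, and let $\hat\Upsilon$ be the sample covariance matrix of $X_t\otimes z_t$. Under $\mathbb P_Q$, the $X_t$ equal iid $\mathcal N(0,I)$ vectors up to a uniform $O_p(n^{-1/2})$ term. Hence $\hat\Upsilon\to_pI$.

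We have $[g_t,G_t]=z_tX_t'[b(\theta),\partial b/\partial\theta']$. By (8) and Gram-Schmidt orthogonalization, the last matrix can be replaced by a frame without changing the statistics. These are continuous in $(Y,\hat\Upsilon,b,B)$ for positive definite $\hat\Upsilon$. At $\hat\Upsilon=I$ they reduce to $[S,T]=Y[b,B]$ and $\hat r=1$.

Consider the set of $(Y,\hat\Upsilon)$ for which some frame and some $\Pi$ satisfy (3a)–(3d). Frames form a compact set, and (3a) bounds $\Pi$. The function $S'P_\Pi S$ is lower semicontinuous. Condition (3d) is continuous at matrices $\Pi$ of full rank and void at all others. The set is therefore relatively closed, and the portmanteau theorem gives the claim. ∎

In the rest of the Appendix, stochastic orders refer to $d\to\infty$ and hold uniformly over accepted triples. By Lemma A.1, $c=d+O(\sqrt d)$. Also $\underline c=(1-\rho)d+O(\sqrt d)$. Write

$$Y'Y=dQ+\sqrt d\,Q^{1/2}\mathcal EQ^{1/2}.$$

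Then $\mathcal E=O_p(1)$, and $x'\mathcal Ex\to_d\mathcal N(0,2)$ for nonrandom unit vectors $x$.

**Lemma A.5.** *Along classical alternatives, every accepted triple satisfies $b'\Lambda b=O_p(\sqrt d)$ and $\Delta=O_p(d^{3/4})$. If $\delta\to\infty$, it also satisfies*

$$(1-o_p(1))\,\delta^*\leq c-d-\sqrt d\,b'\mathcal Eb+o_p(\sqrt d). \tag{9}$$

*Proof.* Use coordinates in which $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_q)$. We have $s=(d+b'\Lambda b)(1+O_p(d^{-1/2}))$ and $s\leq c$. Hence $b'\Lambda b=O_p(\sqrt d)$ and $s=d+O_p(\sqrt d)$. Since $\|Q^{1/2}b-b\|^2\leq b'\Lambda b/d=o_p(1)$, it follows, using (6), that

$$s=d+b'\Lambda b+\sqrt d\,b'\mathcal Eb+o_p(\sqrt d),\qquad\Delta^2=\rho d\,(c-s)+o_p(d^{3/2}). \tag{10}$$

In particular $\Delta=O_p(d^{3/4})$.

For $x\in\mathbb R^{q+1}$, apply (7) to $B'x$. Because $BB'=I-bb'$,

$$|x'(Y'Y-sI)b|\leq k\|Yx\|+(\Delta+2k\eta\sqrt c)\|x\|.$$

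The $j$-th coordinate of $(Y'Y-sI)b$ is $\lambda_jb_j+O_p(\sqrt{d+\lambda_j})$. The $j$-th column of $Y$ has norm $O_p(\sqrt{d+\lambda_j})$. There is thus a variable $C_d=O_p(1)$ such that, for all $x$,

$$\Big|\sum_jx_j\lambda_jb_j\Big|\leq\Delta\|x\|+C_d\sum_j|x_j|\sqrt{d+\lambda_j}.$$

Put $m_j=(\lambda_j|b_j|-C_d\sqrt{d+\lambda_j})_+$. The choice $x_j=\operatorname{sign}(b_j)m_j$ gives $\sum_jm_j^2\leq\Delta^2$.

Define $\tilde b_j=b_j$ if $\lambda_j\leq d$, and $\tilde b_j=\operatorname{sign}(b_j)m_j/\lambda_j$ otherwise. Let $\xi=b-\tilde b$. For every $j$,

$$|\tilde b_j|\leq|b_j|,\qquad\lambda_j|\tilde b_j|\leq m_j+C_d\sqrt{2d},\qquad\lambda_j\xi_j^2\leq2C_d^2.$$

Hence $\|\Lambda\tilde b\|^2\leq\Delta^2+O_p(d^{5/4})$ and $\xi'\Lambda\xi=O_p(1)$. With $\Gamma=\Lambda+\Lambda^2/(\rho d)$, (10) gives

$$\tilde b'\Gamma\tilde b\leq b'\Lambda b+c-s+o_p(\sqrt d)=c-d-\sqrt d\,b'\mathcal Eb+o_p(\sqrt d).$$

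It remains to move $\tilde b$ back into $\mathcal B$. Let $v_0$ be a nonzero null vector of $\Lambda$. Since $\delta>0$, it does not lie in the hyperplane $\mathcal B$. We may thus write $\xi=\xi_{\mathcal B}+tv_0$ with $\xi_{\mathcal B}\in\mathcal B$. Then $\delta\|\xi_{\mathcal B}\|^2\leq\xi'\Lambda\xi$, so $\xi_{\mathcal B}=o_p(1)$. The vector $\tilde b+tv_0=b-\xi_{\mathcal B}$ lies in $\mathcal B$, and $\Gamma v_0=0$. Therefore $\tilde b'\Gamma\tilde b\geq\delta^*\|b-\xi_{\mathcal B}\|^2$, which proves (9). ∎

*Proof of Theorem 3.3(i).* The right side of (9) is $O_p(\sqrt d)$. If $\delta\to\infty$ and $\delta^*/\sqrt d\to\infty$, the probability that an accepted triple exists tends to zero, and Lemma A.4 applies.

Otherwise $\delta^*/\sqrt d$ or $\delta$ is bounded along a subsequence. In the first case, Theorem 3.2 bounds power away from one. In the second, choose a unit vector $b$ proportional to some $b(\beta_0,\gamma)$ with $b'\Lambda b\leq\delta+1$. For fixed $M$, the classical model with coefficient matrix $M(I-bb')$ satisfies the null hypothesis and Assumptions 1–3. By the Neyman-Pearson lemma, the limiting power at $M$ is at most $\Phi(\|Mb\|-z_\alpha)$. Under the weights, $E\|Mb\|^2\leq\delta+1$. Fatou's lemma and Markov's inequality then bound the average power away from one. ∎

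*Proof of Theorem 3.3(ii).* The upper bound follows from Theorem 3.2 and the central limit theorem.

For the lower bound, let $b_*$ be a unit vector attaining $\delta$. Then $1-(b'b_*)^2\leq b'\Lambda b/\lambda_\gamma=o_p(1)$, so $b'\mathcal Eb=b_*'\mathcal Eb_*+o_p(1)$.

Next, $\Gamma\succeq(\lambda_1/d)\Lambda$ implies $\lambda_1\leq d\delta^*/\delta=o(d^{3/2})$. By Cauchy interlacing, $\lambda_{\min}(T'T)$ is at most the second smallest eigenvalue of $Y'Y$, which is $O_p(d+\lambda_1)$. Since $\|V\|=O(\sqrt d)$, we get $\omega(\Pi)=o_p(1)$. Hence $c\leq\bar c(\alpha')$ with probability tending to one.

By (9) and Lemma A.1, the existence of an accepted triple now implies

$$\tau+b_*'\mathcal Eb_*/\sqrt2\leq z_{\alpha'}+o_p(1).$$

The probability of this event tends to $\Phi(z_{\alpha'}-\tau)$. ∎

*Proof of Theorem 3.3(iii).* Keep the coordinates of Lemma A.5, and let $a$ be a unit normal of $\mathcal B$. Separate coordinate $0$ from the others by writing $Y=[Y_0,Y_1]$, $b=(b_0,b_1')'$, $a=(a_0,a_1')'$ and $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$. Let $B_1$ consist of the last $q$ rows of $B$.

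Lemma A.5 gives $\|b_1\|^2=o_p(1/d)$. Changing the sign of $b$ if necessary, $b_0=1+o_p(1)$. The top row of $B$ is $-b_1'B_1/b_0$, so $B_1'B_1=I+o_p(1)$ and

$$\Pi B_1^{-1}=Y_1-\tilde V,\qquad\tilde V=Y_0b_1'/b_0+VB_1^{-1}.$$

By Lemmas 3.1 and A.5, $\|\tilde V\|=O_p(\sqrt d)$ and $\|\tilde V'S\|=O_p(d^{3/4})$. Both are $o_p(\sqrt{\lambda_1})$.

Put $A=\Pi B_1^{-1}\Lambda_1^{-1/2}$. Since $\Lambda_1^{-1/2}Y_1'Y_1\Lambda_1^{-1/2}\to_pI$, we have $A'A=I+o_p(1)$. In particular $\omega(\Pi)\to_p\alpha'$. With $\zeta=\Lambda_1^{-1/2}Y_1'Y_0\to_d\mathcal N(0,I_q)$,

$$A'S=\zeta+(I+o_p(1))\Lambda_1^{1/2}b_1+o_p(1).$$

Condition (3c) gives $A'S=O_p(1)$, and hence $\Lambda_1^{1/2}b_1=O_p(1)$.

Let $\sigma=\|\Lambda_1^{-1/2}a_1\|$. Since $a'b=0$, we have $|a_0b_0|\leq\sigma\|\Lambda_1^{1/2}b_1\|$. Along subsequences with $\sigma=0$ or $|a_0|/\sigma\to\infty$, the acceptance probability therefore tends to zero. We may thus assume that $a_0/\sigma$ is bounded. Put $u=\Lambda_1^{-1/2}a_1/\sigma$, so that $u'\Lambda_1^{1/2}b_1=-a_0b_0/\sigma$.

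The column space of $\Pi_\gamma$ is $\{\Pi x:a'Bx=0\}=\{Ay:\tilde u'y=0\}$, where

$$\tilde u=\Lambda_1^{-1/2}(a_1-a_0b_1/b_0)/\sigma=u+o_p(1).$$

Thus $P_\Pi-P_{\Pi_\gamma}$ projects onto $A(A'A)^{-1}\tilde u$, and

$$S'(P_\Pi-P_{\Pi_\gamma})S=(u'A'S)^2+o_p(1)=(u'\zeta-a_0/\sigma)^2+o_p(1).$$

Finally, the vector $(1,-a_0a_1'\Lambda_1^{-1}/\sigma^2)'$ lies in $\mathcal B$ and has norm at least one. The quadratic form $\Lambda$ takes the value $a_0^2/\sigma^2$ on it, so $a_0^2/\sigma^2\geq\delta$. Condition (3d) and Lemma A.4 give the claim. ∎

*Proof of Theorem 3.4.* The case $\kappa\leq1$ follows from Theorem 3.2. For the other case, use $Y'Y/d\to_pQ$. For any accepted triple,

$$d^{-2}\|T'S\|^2=b'N^2b-(b'Nb)^2+o_p(1),\qquad d^{-2}\Delta^2=(\rho-b'Nb)\,b'Nb+o_p(1).$$

By (7), $\|T'S\|\leq\Delta+O_p(\sqrt d)$. Hence $b'N^2b-\rho\,b'Nb\leq o_p(1)$. If $\kappa>1$, the left side is at least $(\kappa-1)\lambda_{\min}(N)>0$ for every unit $b\in\mathcal B$. The probability that an accepted triple exists therefore tends to zero, and Lemma A.4 completes the proof. ∎
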